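# Stabilizing Unstable Linear Systems from a Single Trajectory: A Short Proof of Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Treven, Curi, Mutny and Krause (2020), which bounds the time their algorithm *eXploration* needs to find a stabilizing controller. The original proof imports an analysis of least squares that treats stable, marginally stable and explosive modes separately and then controls their interactions. We replace that analysis by one elementary lemma, and obtain a slightly sharper bound. The original statement also needs a correction. Its proof uses confidence radii of order $\mathrm{polylog}/\sqrt s$ at step $s$, and we prove the theorem for all such radii. The radii printed in the algorithm need not shrink. For those, we prove the theorem when the instability is mild and show that it is false in general.

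## 1 Introduction

Many algorithms for learning a linear quadratic regulator must be handed a stabilizing controller. Treven et al. (2020) obtain one by exciting the system with Gaussian inputs, fitting regularized least squares (RLS), and stopping when a robust synthesis program becomes feasible. Their Theorem 1 bounds the stopping time.

Feasibility follows quickly once the estimates are accurate. The difficulty is to show that they become accurate while the state grows exponentially in some directions and slowly in others. For this step, Treven et al. rely on the proof of Theorem 2 of Sarkar and Rakhlin (2019).

**Contributions** We prove the termination bound without quoting any result on system identification. Three observations keep the proof short.

1. The regularized Gram matrix is needed only up to polynomial factors. At that precision the regularizer absorbs all non-explosive behavior, so there are no cross terms between modes and no separate case for the unit circle.
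2. By stabilizability, the first Gaussian input already excites every explosive mode. The noise therefore need not have a density.
3. We bound the self-normalized noise term first. Linear growth of the Gram matrix then follows by completing a square.

Besides linear algebra, the proof of termination uses Markov's inequality, Chernoff's bound and the bounded real lemma. Section 4 shows why the confidence radii must be specified with care.

### 1.1 Related Work

**Identification of Unstable Systems** The closest work is Sarkar and Rakhlin (2019), the only earlier finite-time analysis we know that covers all regular systems. They bound the Gram matrix in three spectral regimes and then show that the blocks coupling explosive and non-explosive modes are small. Faradonbeh et al. (2018) allow heavier tails but exclude eigenvalues on the unit circle. The published version of the source paper (Treven et al., 2021) changes to Bayesian credible sets and still rests on Sarkar and Rakhlin.

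**Ideas We Reuse** From Sarkar and Rakhlin we take the use of deterministic two-sided Gram bounds in the self-normalized inequality (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011), and the one-step expansion of the Gram matrix. That the gap between the two bounds costs only a logarithm also appears in Simchowitz et al. (2018). Rescaling explosive modes and combining regularity with anti-concentration goes back at least to Lai and Wei (1983); see also Faradonbeh et al. (2018). Solving explosive modes backwards in time is classical (e.g., Nielsen, 2008; Phillips and Magdalinos, 2013). Our Lemma 2 is the perturbation argument of Dean et al. (2019, Lemma 4.2).

## 2 Problem Statement and Background

The states $x_i\in\mathbb R^d$ and inputs $u_i\in\mathbb R^k$ satisfy
$$x_{i+1}=A_*x_i+B_*u_i+w_{i+1},\qquad x_0=0. \tag{1}$$
The $w_i$ are i.i.d. with positive definite covariance, and $\mathbb E e^{\theta^\top w_i}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. The $u_i$ are i.i.d. $\mathcal N(0,\sigma_u^2I)$ and independent of the noise. Let $\sigma_0^2>0$ be the smallest eigenvalue of the covariance of $(w_1,u_1)$.

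We assume that $(A_*,B_*)$ is stabilizable. We also assume that $A_*$ is *regular*: each *explosive* eigenvalue, meaning one with $|\mu|>1$, has geometric multiplicity one. The original theorem assumes this through its Corollary 1, and least squares can be inconsistent without it (Nielsen, 2008). Put $h=\sum_{|\mu|>1}\log|\mu|$, counting algebraic multiplicities.

Fix $\lambda>0$ and write
$$n=d+k,\quad z_i=\begin{pmatrix}x_i\\u_i\end{pmatrix},\quad V_s=\sum_{i<s}z_iz_i^\top,\quad \bar V_s=V_s+\lambda I,\quad L_s=\log\frac{2s}{\delta}.$$
The RLS estimate $(A_s\ B_s)$ minimizes $\sum_{i<s}\|x_{i+1}-(A\ B)z_i\|^2+\lambda\|(A\ B)\|_F^2$. Its normal equations give
$$\big((A_s\ B_s)-(A_*\ B_*)\big)^\top=\bar V_s^{-1}\Big(\sum_{i<s}z_iw_{i+1}^\top-\lambda(A_*\ B_*)^\top\Big). \tag{2}$$

The letter $C$ denotes a constant that may change from line to line. Like the hidden constants of the original theorem, it may depend on the system, the noise law and the fixed parameters of the algorithm. It never depends on $s$, $\delta$ or the controller $K$.

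### 2.1 Background on System Level Synthesis

Given estimates $\widehat A,\widehat B$ and radii $\varepsilon_A,\varepsilon_B$, the semidefinite program (SDP) of Dean et al. (2019) asks for $t\in[0,1)$, $X\succ0$ and $Z$ with
$$\begin{pmatrix}X-I&\widehat AX+\widehat BZ&0&0\\(\widehat AX+\widehat BZ)^\top&X&\varepsilon_AX&\varepsilon_BZ^\top\\0&\varepsilon_AX&\frac t2I&0\\0&\varepsilon_BZ&0&\frac t2I\end{pmatrix}\succeq0. \tag{3}$$
We use two standard facts about it (see Dean et al., 2019).

**(F1)** By the bounded real lemma, (3) is feasible if some $K$ satisfies $\rho(\widehat A+\widehat BK)<1$ and
$$\sup_{|\zeta|=1}\left\|\begin{pmatrix}\sqrt2\,\varepsilon_AI\\ \sqrt2\,\varepsilon_BK\end{pmatrix}(\zeta I-\widehat A-\widehat BK)^{-1}\right\|<1. \tag{4}$$

**(F2)** If $(t,X,Z)$ is feasible, then $K_0=ZX^{-1}$ stabilizes every $(A,B)$ with $\|A-\widehat A\|\le\varepsilon_A$ and $\|B-\widehat B\|\le\varepsilon_B$.

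For a controller with $\rho(A_*+B_*K)\le\gamma_0<1$, define
$$H_K=(1+\|K\|)\sup_{|\zeta|=1}\|(\zeta I-A_*-B_*K)^{-1}\|.$$
Every closed-loop eigenvalue is within distance one of the unit circle, so $H_K\ge1$. The original theorem is stated in terms of
$$C_K=\frac1{1-\gamma_0}\Big(1+\frac{1+G^2}{d-1}\Big)^{\frac{d-1}2},\qquad G=\frac{\|A_*\|_F+\|B_*\|_F\|K\|}{(1-\gamma_0)^2},$$
where $C_K=1/(1-\gamma_0)$ if $d=1$.

## 3 Learning a Stabilizing Controller in Constant Time

### 3.1 The algorithm and its radii

> **Algorithm 1** eXploration (Treven et al., 2020)
>
> For $s=1,2,\dots$:
> 1. Apply $u_{s-1}\sim\mathcal N(0,\sigma_u^2I)$ and record $x_s$.
> 2. Compute $(A_s\ B_s)$ and radii $\varepsilon_A,\varepsilon_B$.
> 3. If (3) is feasible for $(\widehat A,\widehat B)=(A_s,B_s)$, stop and output $K_0=ZX^{-1}$.

Two kinds of radii occur in the source. We call radii *shrinking* if, for some constants $a,p\ge1$ and all $s\ge aL_s^p$,
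$$\max(\varepsilon_A,\varepsilon_B)\le aL_s^{p/2}\max\big(s^{-1/2},\|\bar V_s^{-1/2}\|\big). \tag{5}$$
This includes the radii $\mathrm{poly}(\log s,\log\frac1\delta)/\sqrt s$ of their Corollary 1, which are the ones used in the proof of their Theorem 1.

Their pseudocode refers instead to the *log-determinant radii* of their Corollary 2. Given $\vartheta\ge\|(A_*\ B_*)\|$, these are
$$\begin{aligned}\varepsilon_A&=\beta_s\|(I_d\ 0)\bar V_s^{-1/2}\|+\lambda\vartheta\|(I_d\ 0)\bar V_s^{-1}\|,\\ \beta_s&=\inf_{0<\nu<1}\frac{\sigma}{1-\nu}\sqrt{\log\det\frac{\bar V_s}{\lambda}+2\log\frac{(1+2/\nu)^d}{\delta}},\end{aligned} \tag{6}$$
and $\varepsilon_B$ is defined in the same way with $(0\ I_k)$.

### 3.2 The termination bound

**The Gram matrix up to polynomial factors** As in the source, we stack states and inputs:
$$z_{i+1}=Mz_i+\eta_{i+1},\qquad M=\begin{pmatrix}A_*&B_*\\0&0\end{pmatrix},\qquad \eta_{i+1}=\begin{pmatrix}w_{i+1}\\u_{i+1}\end{pmatrix},\qquad \eta_0=z_0.$$
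Let $\Pi$ be the real spectral projection of $M$ for the explosive eigenvalues, and let $\Pi_0=I-\Pi$. The deterministic matrix
$$D_s=\Pi_0+M^s\Pi$$
records the exponential growth and satisfies $|\det D_s|=e^{hs}$.

**Lemma 1.** *For each $s\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$(2s/\delta)^{-C}D_sD_s^\top\preceq\bar V_s\preceq(2s/\delta)^{C}D_sD_s^\top.$$

**Estimation error** The polynomial gap in Lemma 1 costs only a logarithm in the error.

**Proposition 1.** *With probability at least $1-\delta$, the following hold for all $s\ge1$:*

*(i) $\|(A_s\ B_s)-(A_*\ B_*)\|\le C\sqrt{L_s}\,\|\bar V_s^{-1/2}\|$;*

*(ii) $V_s\succeq\frac14\sigma_0^2sI$ whenever $s\ge CL_s$;*

*(iii) $\log\det(\bar V_s/\lambda)\le2hs+CL_s$.*

Both results are proved in Appendix A.

**Feasibility** Small errors and small radii suffice for stopping.

**Lemma 2.** *Let $K$ stabilize $(A_*,B_*)$. If $\|\widehat A-A_*\|$, $\|\widehat B-B_*\|$, $\varepsilon_A$ and $\varepsilon_B$ are all at most $1/(3H_K)$, then (3) is feasible.*

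**Main Result** Proposition 1 and Lemma 2 together bound the stopping time.

**Theorem 1.** *Let $\delta\in(0,1)$, and let $K$ be any controller with $\rho(A_*+B_*K)\le\gamma_0<1$. Suppose that either*

*(a) the radii are shrinking, with exponent $p$; or*

*(b) the radii are given by (6) and $20\sigma H_K\sqrt h\le\sigma_0$, in which case set $p=1$.*

*Then, with probability at least $1-\delta$, Algorithm 1 stops within*
$$C\,H_K^2\log^p\frac{2H_K}{\delta} \tag{7}$$
*steps. For every $\epsilon\in(0,1)$, this is $\mathcal O\big((\mathrm{poly}(\log\frac1\delta)(1+\|K\|)C_K)^{2+\epsilon}\big)$.*

The last expression is the bound of Treven et al. (2020). Case (a) places no limit on the instability. The condition in (b) always holds when $\rho(A_*)\le1$.

**Corollary 1.** *Let $C_*$ be the constant in Proposition 1(i). With probability at least $1-\delta$, Algorithm 1 stops within (7) steps and its output stabilizes $(A_*,B_*)$, for either of the following choices:*

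- *$\varepsilon_A=\varepsilon_B=C_*\sqrt{L_s}\,\|\bar V_s^{-1/2}\|$, with $p=1$;*
- *$\varepsilon_A=\varepsilon_B=L_s\|\bar V_s^{-1/2}\|$, with $p=2$, provided $\log(2/\delta)\ge C_*^2$.*

The second choice is computed from the data and $\delta$ alone. Appendix B proves these three statements.

## 4 The Log-Determinant Radii Can Prevent Termination

For an explosive system, $\beta_s$ grows like $\sqrt s$, while the factor multiplying it in $\varepsilon_B$ decays no faster than $1/\sqrt s$. The radii (6) therefore do not tend to zero, although the estimation errors do. The original proof applies a bound on the errors to the radii, and for the radii (6) this step cannot be repaired.

**Proposition 2.** *Let $d=k=1$, $A_*=2$, $B_*=1$, $w_i\sim\mathcal N(0,1)$ and $\sigma=\sigma_u=1$. With the radii (6), the probability that Algorithm 1 ever stops tends to $0$ as $\delta\to0$.*

This system is regular and controllable. Hence the original theorem is false when read literally with the radii (6), and some condition is needed in Theorem 1(b). The proof is in Appendix C.

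## 5 Conclusions

One coarse estimate of the regularized Gram matrix gives both the identification rate for regular stabilizable systems and the termination bound for eXploration. We have not constructed shrinking radii that are valid for every $\delta$ and also free of system-dependent constants. Treven et al. (2021) raise a closely related question.

## A System identification

Let $E$ be the range of $\Pi$ and let $m=\dim E$. Negative powers of $M$ are taken on $E$, so that $D_s^{-1}=\Pi_0+M^{-s}\Pi$. The Jordan form gives
$$\|M^j\Pi_0\|+\|M^{-j}\Pi\|\le C(1+j)^n\qquad(j\ge0). \tag{8}$$
Since $|\det N|$ is the product of the singular values, every invertible $r\times r$ matrix $N$ satisfies
$$\|N^{-1}\|\le\|N\|^{r-1}/|\det N|. \tag{9}$$

### A.1 Proof of Lemma 1

Write $X\lesssim Y$ for $X\le(2s/\delta)^CY$. Since $2s/\delta\ge2$, this notation absorbs constants and fixed powers of $s$ and $1/\delta$.

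*Step 1: the upper bound.* By Markov's inequality, $\sum_{j<s}\|\eta_j\|\le Cs/\delta$ with probability at least $1-\delta/2$. We work on this event. For $0\le i<s$, split $z_i=\sum_{j\le i}M^{i-j}\eta_j$ as $z_i=M^i\xi+y_i$, where
$$\xi=\sum_{j<s}M^{-j}\Pi\eta_j\in E,\qquad y_i=\sum_{j\le i}M^{i-j}\Pi_0\eta_j-\sum_{i<j<s}M^{i-j}\Pi\eta_j.$$
By (8), each of $\|\xi\|$, $\|y_i\|$ and $\|D_s^{-1}\|$ is $\lesssim1$. So is the norm of $D_s^{-1}z_i=M^{i-s}\xi+D_s^{-1}y_i$. The upper bound follows from
$$\|D_s^{-1}\bar V_sD_s^{-\top}\|\le\lambda\|D_s^{-1}\|^2+\sum_{i<s}\|D_s^{-1}z_i\|^2\lesssim1.$$

*Step 2: the vectors $M^{-1}\xi,\dots,M^{-m}\xi$ form a well-conditioned basis of $E$.* This step is empty if $m=0$. Otherwise, let $\mathcal K(\xi)$ be the $m\times m$ matrix with these columns, written in an orthonormal basis of $E$.

An eigenvector of $M$ for a nonzero eigenvalue has the form $(x,0)$, with $x$ an eigenvector of $A_*$. By regularity, all eigenspaces of $M|_E$ are thus one-dimensional, so $M|_E$ has a cyclic unit vector $b\in E$. Fix one. Then $\mathcal K(b)$ is invertible, and $\xi=q(M)b$ for some polynomial $q$. Hence $\mathcal K(\xi)=q(M|_E)\mathcal K(b)$.

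For each explosive $\mu$, fix a unit vector $\ell_\mu\in\mathbb C^n$ with $\ell_\mu^\top M=\mu\ell_\mu^\top$. Then $|\ell_\mu^\top\xi|=|q(\mu)|\,|\ell_\mu^\top b|\le|q(\mu)|$. Taking products with algebraic multiplicity,
$$|\det\mathcal K(\xi)|=|\det\mathcal K(b)|\prod_\mu|q(\mu)|\ge|\det\mathcal K(b)|\prod_\mu|\ell_\mu^\top\xi|. \tag{10}$$

Write $\ell_\mu=(\ell_x,\ell_u)$, so that $\ell_x^\top A_*=\mu\ell_x^\top$ and $\ell_x^\top B_*=\mu\ell_u^\top$. If $\ell_u$ were zero, $\mu$ would be an eigenvalue of $A_*+B_*K$ for every $K$, contradicting stabilizability. (This is the Hautus test.) So the real or the imaginary part of $\ell_u^\top u_0$ is a nondegenerate Gaussian. Moreover,
$$\ell_\mu^\top\xi=\ell_u^\top u_0+\sum_{1\le j<s}\mu^{-j}\ell_\mu^\top\eta_j,$$
and the sum is independent of $u_0$. Hence $\mathbb P(|\ell_\mu^\top\xi|\le r)\le Cr$ for all $r>0$.

Outside a further event of probability $\delta/2$, every factor $|\ell_\mu^\top\xi|$ is therefore at least $\delta/C$. Since $\|\mathcal K(\xi)\|\lesssim1$, (9) and (10) give $\|\mathcal K(\xi)^{-1}\|\lesssim1$.

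*Step 3: the lower bound.* Take any $v$ with $v^\top\bar V_sv=1$. Then $|v^\top z_i|\le1$ for $i<s$, and the regularizer gives $\|v\|\le\lambda^{-1/2}$. Therefore
$$|v^\top M^i\xi|\le|v^\top z_i|+\|v\|\,\|y_i\|\lesssim1\qquad(0\le i<s).$$
By (8), $|v^\top M^i\xi|\lesssim1$ also holds for $-m\le i<0$.

For any unit vector $f$, Step 2 gives $\Pi f=\sum_{j=1}^mc_jM^{-j}\xi$ with $|c_j|\lesssim1$. Thus
$$|v^\top D_sf|\le|v^\top\Pi_0f|+\sum_{j=1}^m|c_j|\,|v^\top M^{s-j}\xi|\lesssim1.$$
So $v^\top D_sD_s^\top v\lesssim1$ uniformly in $v$, which is the lower bound. $\square$

### A.2 Proof of Proposition 1

*Parts (i) and (iii).* Let $S_s=\sum_{i<s}z_i\eta_{i+1}^\top$. Fix $s$, and let $g$ be a column of $S_s/\max(\sigma,\sigma_u)$. Since $\eta_{i+1}$ is sub-Gaussian and independent of $z_0,\dots,z_i$, successive conditioning gives
$$\mathbb E\exp\big(\theta^\top g-\tfrac12\theta^\top V_s\theta\big)\le1\qquad(\theta\in\mathbb R^n).$$
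Let $\Lambda\succ0$ be the deterministic lower bound in Lemma 1. Averaging over $\theta\sim\mathcal N(0,\Lambda^{-1})$, as in the usual method of mixtures, yields
$$\mathbb E\Big[\det(I+\Lambda^{-1}V_s)^{-1/2}\exp\big(\tfrac12g^\top(V_s+\Lambda)^{-1}g\big)\Big]\le1.$$
By Markov's inequality, with probability at least $1-\delta$,
$$g^\top(V_s+\Lambda)^{-1}g\le\log\det(I+\Lambda^{-1}V_s)+2\log(1/\delta).$$
On the event of Lemma 1, the right side is at most $CL_s$, and $V_s+\Lambda\preceq2\bar V_s$. Summing over the $n$ columns gives
$$\|\bar V_s^{-1/2}S_s\|^2\le CL_s. \tag{11}$$
Taking determinants in Lemma 1 gives (iii).

For fixed $s$, these bounds fail with probability at most $(n+1)\delta$. Replacing $\delta$ by $\delta/(4(n+1)s^2)$ changes $L_s$ by at most a constant factor. By a union bound, (11) and (iii) hold for all $s$ with probability at least $1-\delta/2$.

The sum in (2) consists of the first $d$ columns of $S_s$. So the estimation error is at most
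$$\|\bar V_s^{-1/2}\|\Big(\|\bar V_s^{-1/2}S_s\|+\sqrt\lambda\,\|(A_*\ B_*)\|\Big),$$
and (11) gives (i).

*Part (ii).* Let $s\ge2$, let $v$ be a unit vector, and put $\theta=M^\top v$. Then
$$\begin{aligned}v^\top V_sv&\ge\sum_{i<s-1}(\theta^\top z_i+v^\top\eta_{i+1})^2\\&=\sum_{i=1}^{s-1}(v^\top\eta_i)^2+\big(\theta^\top\bar V_{s-1}\theta+2\theta^\top S_{s-1}v\big)-\lambda\|\theta\|^2.\end{aligned}$$
By completing the square, the bracket is at least $-\|\bar V_{s-1}^{-1/2}S_{s-1}\|^2$. With (11), this gives
$$V_s\succeq\sum_{i=1}^{s-1}\eta_i\eta_i^\top-CL_sI.$$
The matrices $\eta_i\eta_i^\top$, $i\ge1$, are i.i.d. with mean $\succeq\sigma_0^2I$, and their entries are sub-exponential. Chernoff's bound, applied to each entry, shows that the sum is $\succeq\frac12\sigma_0^2sI$ except with probability $Ce^{-s/C}$. For a large enough constant $C'$, these probabilities add up to at most $\delta/2$ over all $s\ge C'\log(2/\delta)$. Part (ii) follows once $s$ exceeds a large enough multiple of $L_s$. $\square$

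## B System level synthesis

*Proof of Lemma 2.* Put $F=A_*+B_*K$, $R(\zeta)=(\zeta I-F)^{-1}$ and $\Delta=\widehat A+\widehat BK-F$. By the maximum principle, $\|R(\zeta)\|\le H_K/(1+\|K\|)$ for all $|\zeta|\ge1$. Since $\|\Delta\|\le(1+\|K\|)/(3H_K)$, we have $\|\Delta R(\zeta)\|\le\frac13$ there. Hence
$$\zeta I-\widehat A-\widehat BK=(I-\Delta R(\zeta))(\zeta I-F)$$
is invertible for $|\zeta|\ge1$, and its inverse has norm at most $\frac32\|R(\zeta)\|$. Thus $\rho(\widehat A+\widehat BK)<1$, and the left side of (4) is at most $\sqrt2\cdot\frac13\cdot\frac32<1$. Now apply (F1). $\square$

*Proof of Theorem 1.* Work on the event of Proposition 1, and let $s\ge CL_s^p$. By (i) and (ii),
$$\|\bar V_s^{-1/2}\|\le\frac{2}{\sigma_0\sqrt s},\qquad \|(A_s\ B_s)-(A_*\ B_*)\|\le C\sqrt{\frac{L_s}s}.$$
In case (a), the radii are at most $C\sqrt{L_s^p/s}$. In case (b), take $\nu=\frac12$ in (6) and use (iii). The radii are then at most
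$$(\beta_s+\sqrt\lambda\,\vartheta)\|\bar V_s^{-1/2}\|\le\frac{4\sigma\sqrt{2h}}{\sigma_0}+C\sqrt{\frac{L_s}s}\le\frac{0.3}{H_K}+C\sqrt{\frac{L_s}s}.$$
In both cases, Lemma 2 makes (3) feasible at every $s$ with $s\ge CH_K^2L_s^p$.

Put $Y=\log(2H_K/\delta)\ge\log2$ and $s=\lceil C_1H_K^2Y^p\rceil$. For large $C_1$ we have $L_s\le(2\log C_1+2+p)Y$. So this $s$ qualifies when $C_1$ is a large enough constant, which proves (7).

It remains to express (7) through $C_K$. Let $F=A_*+B_*K$ and $\rho=\rho(F)\le\min(\gamma_0,\|F\|)$. Then
$$\frac{1+\|F\|}{1-\rho}=1+\frac{\rho+\|F\|}{1-\rho}\le1+2G.$$
For $|\zeta|=1$, inequality (9) now gives
$$\|(\zeta I-F)^{-1}\|\le\frac{(1+\|F\|)^{d-1}}{(1-\rho)^d}\le\frac{(1+2G)^{d-1}}{1-\gamma_0}\le(4d)^{\frac{d-1}2}C_K.$$
For $d\ge2$, the last step uses the Cauchy–Schwarz bound $(1+2G)^2\le4d\,(1+G^2/(d-1))$. Hence $H_K\le C(1+\|K\|)C_K$. Finally, $\log^p(2H_K/\delta)=\mathcal O\big(H_K^\epsilon\log^p(2/\delta)\big)$ for each fixed $\epsilon>0$. $\square$

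*Proof of Corollary 1.* Both choices satisfy (5). On the event of Proposition 1, the algorithm therefore stops within (7) steps. On the same event, (i) shows that the radii dominate the errors at every step. By (F2), the output stabilizes $(A_*,B_*)$. $\square$

## C Log-determinant radii

*Proof of Proposition 2.* Let the trajectory continue forever under Gaussian inputs, so that its law does not depend on $\delta$. Theorem 1 of Abbasi-Yadkori et al. (2011) states, in this setting, that with probability at least $1-\delta$,
$$\Big\|\bar V_s^{-1/2}\sum_{i<s}z_iw_{i+1}\Big\|^2\le\log\det\frac{\bar V_s}\lambda+2\log\frac1\delta\qquad\text{for all }s.$$
The right side is at most $\beta_s^2$. On this event, (2) gives $|A_s-2|\le\varepsilon_A$ and $|B_s-1|\le\varepsilon_B$ for all $s$.

Suppose that on this event the algorithm stops at step $s$. By (F2), $|2+BK_0|<1$ for all $B\in[B_s-\varepsilon_B,B_s+\varepsilon_B]$. The choice $B=1$ gives $|K_0|>1$, and the two endpoints give $\varepsilon_B|K_0|<1$. So stopping requires $\varepsilon_B<1$.

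On the other hand, $(\bar V_s^{-1})_{22}\ge1/(\bar V_s)_{22}$ and $\det(\bar V_s/\lambda)\ge1+x_{s-1}^2/\lambda$. Hence
$$\varepsilon_B^2\ge\frac{\log(1+x_{s-1}^2/\lambda)+2\log(1/\delta)}{\lambda+\sum_{i<s}u_i^2}.$$
Almost surely, $s^{-1}\sum_{i<s}u_i^2\to1$. Also, $2^{-s}x_s=\sum_{j=1}^s2^{-j}(u_{j-1}+w_j)$ converges almost surely to a nondegenerate Gaussian, so $s^{-1}\log(1+x_{s-1}^2/\lambda)\to2\log2>1$. Therefore
$$\Gamma=\sup_{s\ge1}\Big(\lambda+\sum_{i<s}u_i^2-\log(1+x_{s-1}^2/\lambda)\Big)$$
is almost surely finite, and it does not depend on $\delta$.

If $\Gamma\le2\log(1/\delta)$, then $\varepsilon_B\ge1$ at every step. The probability of ever stopping is thus at most $\delta+\mathbb P(\Gamma>2\log(1/\delta))$, which tends to $0$ with $\delta$. $\square$
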